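\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{ass}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}

\title{ANOVATS with many groups: Sharp dimension limits for detecting differences among short time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monitoring programs often record many areas and variables over few time points. The ANOVATS test of Goto, Solvang, Taniguchi and Falkenhaug compares the means of $a$ groups of $p$-variate time series of length $n$ by subsampling blocks of length $b$. Its size and consistency were established for fixed $a$ and $p$, under geometric $\alpha$-mixing and moments of all orders. We determine how large $d=(a-1)p$ may be, assuming $q>4$ moments and allowing any eigenvalue profile of the long-run covariance. ANOVATS has the nominal asymptotic size for all admissible disturbances if and only if $d=o(\min\{b,n^2/b^2\})$. In that range its power matches, uniformly over all alternatives, that of the test that knows the long-run covariance. A trimmed version has the same property whenever $\log d=o(n)$, and no test has it beyond this range. Finally, for the mixing rate $\rho^h$ and all $n$ and $d$, the smallest detectable squared effect is of exact order
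\[
\frac{\sqrt d}{\max\{1,\ n-\log_{1/\rho}d\}}+d\rho^{n/2}.
\]
\end{abstract}

\noindent\emph{Keywords:} high dimension, homogeneity test, minimax testing, strong mixing, subsampling.

\section{Introduction}

Ecosystem assessments compare the levels of biological and physical indicators across areas. The surveys behind them cover a few decades, whereas the number of areas, multiplied by the number of species or size classes, can easily exceed the number of time points. The series are serially dependent, and a shared environment makes the areas strongly correlated. A homogeneity test for such data has to cope with all of these features together.

\citet{goto25} proposed ANOVATS, which calibrates the between-group sum of squares by subsampling and needs no spectral estimate. Their Theorem 2.1 states that the test has the nominal asymptotic size and is consistent against fixed alternatives. It assumes geometric $\alpha$-mixing and moments of all orders. Like the general subsampling theory on which it rests \citep{pr94,prw99}, it concerns one fixed process. The number of groups $a$ and the number of variables $p$ are therefore negligible in comparison with the length $n$ of the series.

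There is a large literature on sum-of-squares tests in growing dimension. For independent observations, \citet{bs96} and \citet{cq10} removed the diagonal terms of the statistic, and \citet{xzw14} justified Gaussian approximation and subsampling for general covariance spectra. The optimal detection rate in Gaussian white noise is classical \citep{is03}. For time series, early contributions are \citet{apr17} and \citet{nt18}. The closest work is that of \citet{ws20}, \citet{zcq25} and \citet{z25}, who delete the products of observations that are close in time. This trimming removes the bias caused by serial dependence, even in very high dimension. Their tests, however, rest on a normal limit for the trimmed statistic, which fails when the dimension is fixed or a common factor dominates. Sample splitting avoids this restriction at some cost in power; see \citet{kr24} and, for change points in time series, \citet{gws23}. \citet{wu26} allows strong factors in a Gaussian approximation for moving sums. Under geometric dependence and for windows of order $n$, his sufficient condition on the effective rank $r$ is $r^3(\log n)^{17}=o(n)$. These results on time series give sufficient conditions on the dimension. They do not say where ANOVATS breaks down, or where every test must.

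We answer both questions under the mixing condition of \citet{goto25}. Put $d=(a-1)p$. First, we extend their theorem to $d=o(\min\{b,n^2/b^2\})$ and show that this range is exact. We need only $q>4$ moments, and we replace consistency by a uniform approximation of the whole power function. Second, we show that subsampling the trimmed statistic gives the same conclusion for $\log d=o(n)$, whether the null limit is normal, a weighted sum of chi-squares, or a convolution of the two. Third, we show that no test can do this in a larger range, and we find the minimax detection rate for every pair $(n,d)$. The lower bounds use a process with randomized autocovariances, which imitates a regional effect while mixing twice as fast as a Gaussian imitation could.

Section 2 states the model, the tests and the theorems. Section 3 works through two examples, and Section 4 concludes. All theorems are proved in the Appendix.

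\section{Statistical methodology}

\subsection{ANOVATS with many groups}

The observations follow the one-way model
\[
\bm z_{it}=\bm\mu+\bm\psi_i+\bm e_{it}\in\R^p,\qquad i=1,\dots,a;\quad t=1,\dots,n,
\]
with $a\ge2$ and $\sum_i\bm\psi_i=\bm 0$. The numbers $a,p$, the effects and the law of the disturbances may all depend on $n$. Stack the groups into vectors $\bm z_t,\bm\psi,\bm e_t\in\R^{ap}$. Let $\Pi=(I_a-a^{-1}\bm1\bm1^\top)\otimes I_p$ be the projection that subtracts the average over groups. We identify its range isometrically with $\R^d$, where $d=(a-1)p$, and write
\[
y_t=\Pi\bm z_t=\psi+x_t,\qquad x_t=\Pi\bm e_t .
\]
The problem is to test $H_0:\psi=0$ against $H_1:\psi\ne0$ at a level $\varphi\in(0,1)$. We denote the Euclidean, Frobenius and $L^q$ norms by $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_q$. The standard normal distribution function is $\Phi$, and $z_\varphi=\Phi^{-1}(1-\varphi)$.

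Fix constants $C_\alpha\ge1$, $\rho\in(0,1)$, $q>4$ and $K\ge2q$ that do not depend on $n$.

\begin{ass}\label{as}
The process $\{x_t\}$ is centered and strictly stationary, and the following conditions hold for some nonzero positive semidefinite matrix $V$.
\begin{enumerate}
\item[(i)] For $h\ge1$,
\[
\alpha(h):=\sup_{A\in\sigma(x_t:t\le0),\ B\in\sigma(x_t:t\ge h)}|\PP(A\cap B)-\PP(A)\PP(B)|\le C_\alpha\rho^h .
\]
\item[(ii)] $\|\ip{u}{x_0}\|_q^2\le K\,u^\top Vu$ for all $u\in\R^d$.
\item[(iii)] $\|V\|_F\le K\|H\|_F$, where $H=\sum_{h\in\mathbb Z}\Gamma(h)$ and $\Gamma(h)=\E x_0x_h^\top$.
\end{enumerate}
\end{ass}

Let $\mathcal P_d$ be the class of disturbance laws that satisfy Assumption \ref{as}. The effective dimension is
\[
r=(\tr V)^2/\|V\|_F^2\in[1,d].
\]

\begin{rem}
The eigenvalues of $V$ are unrestricted. We assume no linear structure and no weak dependence between groups. For a fixed process with $H\neq0$, Assumption 2.1 of \citet{goto25} implies ours with $V=I_d$ and $K$ large. Some nondegeneracy is implicit in their theorem as well: if $x_t=0$, their $p$-value equals zero under $H_0$.
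\end{rem}

If $H$ were known, one would reject when $T_n=n|n^{-1}\sum_{t=1}^ny_t|^2$ exceeds the $(1-\varphi)$-quantile $c_\varphi$ of $|G|^2$, where $G\sim N(0,H)$. The Gaussian power function of this test is
\[
\pi(\psi)=\PP\big(|G+\sqrt n\,\psi|^2>c_\varphi\big).
\]
We say that a test has the \emph{oracle property} along a sequence of disturbance laws if
\begin{equation}\label{oracle}
\sup_{\psi\in\R^d}\big|\PP_\psi(\text{reject }H_0)-\pi(\psi)\big|\to0\qquad(n\to\infty).
\end{equation}
Since $\pi(0)=\varphi$, such a test has asymptotic size $\varphi$. By Chebyshev's inequality, its power tends to one whenever $n|\psi|^2/\|H\|_F\to\infty$. If \eqref{oracle} holds along every sequence from $\mathcal P_d$, then it holds uniformly over $\mathcal P_d$.

With $N=n-b+1$, the ANOVATS test rejects $H_0$ when $p_n<\varphi$, where
\[
p_n=\frac1N\sum_{t=1}^N\I\{T_{n,b,t}>T_n\},\qquad
T_{n,b,t}=\frac{b}{1-b/n}\Big|\frac1b\sum_{s=t}^{t+b-1}y_s\Big|^2 .
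\]

\begin{theorem}\label{t1}
Let $b\to\infty$ and $b/n\to0$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as}, ANOVATS has the oracle property if $r=o(\min\{b,n^2/b^2\})$.
\item[(b)] Let $\varphi<1/2$. Then $\PP_0(p_n<\varphi)\to\varphi$ along every sequence of laws from $\mathcal P_d$ if and only if $d=o(\min\{b,n^2/b^2\})$.
\end{enumerate}
\end{theorem}

For fixed $d$ the condition in (a) is automatic, so (a) contains Theorem 2.1 of \citet{goto25}. By (b), their block length $\lfloor2.5n^{1/3}\rfloor$ guarantees the nominal size exactly when $d=o(n^{1/3})$. No block length goes beyond $d=o(n^{2/3})$. The counterexamples used for (b) make the test conservative. Section 3 shows that its size can also tend to one.

\subsection{Proposed trimmed ANOVATS method}

The restriction in Theorem \ref{t1} comes from the products $\ip{y_s}{y_t}$ with $s$ close to $t$. We delete them, following \citet{ws20}, and calibrate what remains by subsampling. For an integer $m\ge1$, define
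\begin{equation}\label{U}
U_{k,t}=\frac1k\sum_{\substack{t\le s,s'<t+k\\|s-s'|>m}}\ip{y_s}{y_{s'}},\qquad
\tilde p_n=\frac1N\sum_{t=1}^N\I\{U_{b,t}>U_{n,1}\}.
\end{equation}
The trimmed test rejects $H_0$ when $\tilde p_n<\varphi$. Put $\varrho=\rho^{(q-4)/(4q)}\in(0,1)$.

\begin{theorem}\label{t2}
Under Assumption \ref{as}, the trimmed test has the oracle property if
\[
r\varrho^m\to0,\qquad m/b\to0,\qquad b/n\to0 .
\]
In particular, if $\log d=o(n)$, it has this property uniformly over $\mathcal P_d$ for
\begin{equation}\label{tune}
m=\big\lceil n^{1/3}\{\log(2d)\}^{2/3}\big\rceil,\qquad b=\big\lceil n^{2/3}\{\log(2d)\}^{1/3}\big\rceil .
\end{equation}
\end{theorem}

The choice \eqref{tune} involves no unknown quantity, and it covers fixed $d$ as well.

\begin{rem}
Blocks of an $\alpha$-mixing sequence cannot in general be coupled with independent blocks at a dimension-free cost \citep{d83}. The proof instead applies Lindeberg's replacement method directly to the dependent blocks. The statistic is essentially affine in each block, as in the invariance principle of \citet{r79}. Hence only polynomials of degree at most four in a block need to be decoupled from the past.
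\end{rem}

\subsection{Limits for arbitrary tests}

We now allow any test, possibly randomized, based on $\bm z_1,\dots,\bm z_n$. To fix the scale, let $\mathcal P_d^I\subset\mathcal P_d$ consist of the laws that satisfy Assumption \ref{as} with $V=I_d$. Let $\PP^W_\psi$ refer to the model with $\bm\mu=\bm0$ and independent $\bm e_t\sim N(0,I_{ap})$. This disturbance law belongs to $\mathcal P_d^I$. Define
\[
\tau_d=\frac{\log d}{\log(1/\rho)} .
\]

\begin{theorem}\label{t3}
Let $d\to\infty$ and $\tau_d/n\to\kappa\in[0,\infty]$. Suppose that a sequence of tests satisfies $\limsup_n\sup_{\mathcal P_d^I}\PP_0(\text{reject }H_0)\le\varphi$. Then, for every $\delta>0$,
\[
\limsup_{n\to\infty}\ \inf_{n|\psi|^2\ge\delta\sqrt{2d}}\PP^W_\psi(\text{reject }H_0)\le\Phi\big(\delta\max\{1-\kappa,0\}-z_\varphi\big).
\]
\end{theorem}

For $\kappa=0$ this is the classical white noise bound, and the trimmed test attains it. For $\kappa>0$, the need to hold the level under serial dependence costs power even when the data are in fact independent. This shows that the range in Theorem \ref{t2} is the largest possible.

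\begin{cor}\label{cor}
A sequence of tests with the oracle property uniformly over $\mathcal P_d$ exists if and only if $\log d=o(n)$.
\end{cor}

The last theorem is nonasymptotic and describes what is detectable in every dimension. Put
\[
\varepsilon_{n,d}^2=\frac{\sqrt d}{\max\{1,n-\tau_d\}}+d\rho^{n/2}.
\]

\begin{theorem}\label{t4}
For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta,C_\alpha,\rho,q,K$, such that the following statements hold for all $n\ge2$ and $d\ge1$.
\begin{enumerate}
\item[(a)] There is a test that, for every law in $\mathcal P_d^I$, rejects with probability at most $\eta$ if $\psi=0$, and with probability at least $1-\eta$ if $|\psi|^2\ge C\varepsilon_{n,d}^2$.
\item[(b)] Every test with $\sup_{\mathcal P_d^I}\PP_0(\text{reject }H_0)\le\varphi$ satisfies
\[
\inf_{|\psi|^2\ge c\varepsilon_{n,d}^2}\PP_\psi^W(\text{reject }H_0)\le\varphi+\eta .
\]
\end{enumerate}
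\end{theorem}

Unknown serial dependence thus costs $\tau_d$ time points. As $n\to\infty$, the white noise rate $\sqrt d/n$ remains attainable if and only if $\limsup\tau_d/n<1$. The test in (a) uses the constants of the class, and its role is to identify the rate.

\subsection{Analyzing procedure}

The test of Theorem \ref{t2} is carried out as follows.
\begin{enumerate}
\item[Step 1] \textbf{Centering:} At each time point, subtract the average over areas to obtain $y_t$.
\item[Step 2] \textbf{Trimming:} Choose $m$ and $b$ by \eqref{tune}. Form the $n\times n$ matrix $(\ip{y_s}{y_t})$ and set the entries with $|s-t|\le m$ to zero.
\item[Step 3] \textbf{Subsampling:} The sum of all entries is $nU_{n,1}$, and the sum over the $t$-th diagonal $b\times b$ block is $bU_{b,t}$. Compute $\tilde p_n$ from \eqref{U} and reject $H_0$ if $\tilde p_n<\varphi$.
\end{enumerate}

\section{Demonstration examples}

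\begin{enumerate}
\item \textbf{Independent areas.} Take the demonstration model of \citet{goto25} under $H_0$. Here $p=1$, $e_{it}=w_{it}+0.5w_{i,t-1}$ with independent standard normal $w_{it}$, and $b=\lfloor2.5n^{1/3}\rfloor$. With $h_k=9/4-1/k$,
\[
T_n\sim h_n\chi_d^2,\qquad T_{n,b,1}\sim\frac{h_b}{1-b/n}\chi^2_d,\qquad
\frac{h_b}{h_n(1-b/n)}=1-\frac{4+o(1)}{9b}.
\]
Suppose that $\sqrt a/b\to\lambda\in(0,\infty]$. The central limit theorem for $\chi_d^2$ and Lemma \ref{sub} below give
\[
\PP_0(p_n<\varphi)\to\Phi\big(2\sqrt2\,\lambda/9-z_\varphi\big).
\]
So ANOVATS rejects a true null hypothesis with probability tending to one if $a/n^{2/3}\to\infty$. The trimmed test with \eqref{tune} has asymptotic size $\varphi$ as long as $\log a=o(n)$.

\item \textbf{Correlated areas.} Let $x_t=\sigma_tV^{1/2}w_t$. The coordinates of $w_t$ are independent Gaussian AR(1) series with unit variance and a fixed coefficient $\vartheta\in(-1,1)$. The scalars $\sigma_t>0$ are i.i.d., have a fixed bounded law, and are independent of $\{w_t\}$. For Gaussian families the maximal correlation equals the maximal linear correlation \citep{kr60}, so $\alpha(h)\le|\vartheta|^h$ in every dimension. Also, $H$ is a fixed positive multiple of $V$. Hence Assumption \ref{as} holds with the same constants for all $d$ and $V$.

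For $V=I_d+d^\gamma uu^\top$ with $|u|=1$ and $d\to\infty$, the standardized limit of $|G|^2$ is normal if $\gamma<1/2$. It is of $\chi_1^2$ type if $\gamma>1/2$, and a convolution of the two if $\gamma=1/2$. Theorem \ref{t2} covers the three cases with one procedure.
\end{enumerate}

\section{Conclusion}

Under geometric strong mixing, the homogeneity problem has three thresholds. ANOVATS is guaranteed its nominal size exactly when $d=o(\min\{b,n^2/b^2\})$. Oracle power is possible exactly when $\log d=o(n)$, and trimming attains it. The white noise detection rate persists until $\log d$ approaches $n\log(1/\rho)$.

We have not treated $2<q\le4$, which the classical theory covers for a fixed process. We also do not claim that the constant in Theorem \ref{t3} is attained for $0<\kappa<1$. The rule \eqref{tune} is asymptotic, and its use on very short series would call for numerical calibration.

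\appendix
\section{Proofs}

Unless stated otherwise, $C$ depends only on $C_\alpha,\rho,q,K$ and may change from line to line. Write $v(u)=(u^\top Vu)^{1/2}$.

We use two covariance inequalities. Let $\xi$ and $\xi'$ generate $\sigma$-fields with strong mixing coefficient $\alpha$. If they are real and $1/s+1/s'<1$, then \citep{d68}
\begin{equation}\label{dav}
|\Cov(\xi,\xi')|\le C\alpha^{1-1/s-1/s'}\|\xi\|_s\|\xi'\|_{s'} .
\end{equation}
If they take values in a separable Hilbert space, with $|\xi|\le M$ and $|\xi'|\le M'$, then \citep{dp82}
\begin{equation}\label{dp}
|\E\ip{\xi}{\xi'}-\ip{\E\xi}{\E\xi'}|\le C\alpha MM' .
\end{equation}
Both constants are absolute. Inequality \eqref{dp} is Grothendieck's inequality applied to the scalar bound $4\alpha MM'$.

\subsection{Auxiliary lemmas}

\begin{lem}\label{mom}
Assumption \ref{as} implies the following bounds.
\begin{enumerate}
\item[(a)] $|u^\top\Gamma(h)u'|\le C\varrho^{|h|}v(u)v(u')$, $\|\Gamma(h)\|_F\le C\varrho^{|h|}\|V\|_F$ and $|\tr\Gamma(h)|\le C\varrho^{|h|}\tr V$.
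\item[(b)] For finite $I\subset\mathbb Z$, real weights $w_t$ and $L\ge1$,
\begin{gather*}
\Big\|\sum_{t\in I}w_t\ip u{x_t}\Big\|_2^2\le Cv(u)^2\sum_{t\in I}w_t^2,\qquad
\Big\|\sum_{t\in I}\ip u{x_t}\Big\|_4^2\le C|I|v(u)^2,\\
\Big|\Var\Big(\sum_{t=1}^L\ip u{x_t}\Big)-L\,u^\top Hu\Big|\le Cv(u)^2 .
\end{gather*}
\item[(c)] Let $\ell\ge0$, and let $\mathcal A\subset\{1,\dots,k\}^2$ contain only pairs with $|s-t|\ge\ell$. Then $Q_{\mathcal A}=\sum_{(s,t)\in\mathcal A}\ip{x_s}{x_t}$ satisfies
\[
|\E Q_{\mathcal A}|\le Ck\varrho^\ell\tr V,\qquad
\Var Q_{\mathcal A}\le C|\mathcal A|\,\|V\|_F^2+Ck\varrho^\ell(\tr V)^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first bound follows from \eqref{dav}, because $\rho^{1-2/q}\le\varrho$. Summing it over an orthonormal basis gives the third. The first bound also shows that $\Gamma(h)=V^{1/2}RV^{1/2}$ with $\|R\|_{\rm op}\le C\varrho^{|h|}$. Hence $\|\Gamma(h)\|_F^2=\tr(VRVR^\top)\le\|R\|_{\rm op}^2\|V\|_F^2$.

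(b) The first and third bounds follow from (a). For the third, note that the covariance matrix of $\sum_{t=1}^Lx_t$ is $LH-\sum_h\min\{|h|,L\}\Gamma(h)$.

Next let $\xi_i=\ip{u_i}{x_{t_i}}$ for $i=1,\dots,4$, and let $h=\max_it_i-\min_it_i$. We claim that
\begin{equation}\label{cum}
|\cum(\xi_1,\dots,\xi_4)|\le C\rho^{(1-4/q)h/3}\prod_iv(u_i)=C\varrho^{4h/3}\prod_iv(u_i).
\end{equation}
For $h=0$ this is H\"older's inequality. Otherwise order the times, so that two consecutive ones differ by at least $h/3$. If this gap separates one variable from three, then the fourth moment is a covariance across the gap. Each product of second moments in the cumulant also contains such a covariance. If the gap separates two variables from two, write the cumulant as
\[
\Cov(\xi_1\xi_2,\xi_3\xi_4)-\E\xi_1\xi_3\,\E\xi_2\xi_4-\E\xi_1\xi_4\,\E\xi_2\xi_3 .
\]
In both cases \eqref{dav} gives \eqref{cum}.

At most $12(h+1)^2$ quadruples have a given minimum and diameter $h$, and
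\begin{equation}\label{count}
\sum_{h\ge\ell}(h+1)^2\varrho^{4h/3}\le C\varrho^\ell .
\end{equation}
Thus $\sum_{t\in I}\ip u{x_t}$ has variance at most $C|I|v(u)^2$ and fourth cumulant at most $C|I|v(u)^4$. This proves the second bound.

(c) The bound on the mean follows from (a). The covariance of $\ip{x_s}{x_t}$ and $\ip{x_{s'}}{x_{t'}}$ equals
\[
\ip{\Gamma(s'-s)}{\Gamma(t'-t)}_F+\ip{\Gamma(t'-s)}{\Gamma(s'-t)}_F+\sum_{i,j=1}^d\cum(x_{si},x_{ti},x_{s'j},x_{t'j}).
\]
For fixed $(s,t)$, the absolute values of the first two terms sum over $(s',t')$ to at most $C\|V\|_F^2$, by (a). By \eqref{cum}, the last term is bounded by $C\varrho^{4h/3}(\tr V)^2$, where $h\ge\ell$ is the diameter of the four times. Now apply \eqref{count}.
\end{proof}

\begin{lem}\label{sub}
Suppose that Assumption \ref{as} holds and $b/n\to0$. Let $W_t$ be one measurable function, possibly depending on $n$, applied to $(y_t,\dots,y_{t+b-1})$. Let $W$ be any random variable, let $\hat p=N^{-1}\sum_{t=1}^N\I\{W_t>W\}$, and let $u_n$ be real numbers.
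\begin{enumerate}
\item[(a)] If $\limsup\PP(W_1>u_n)<\varphi$, then $\PP(\hat p<\varphi)\ge\PP(W>u_n)-o(1)$.
\item[(b)] If $\liminf\PP(W_1>u_n)>\varphi$, then $\PP(\hat p<\varphi)\le\PP(W>u_n)+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
This is the argument of \citet{pr94}. At lag $h\ge b$, the covariance of the indicators $\I\{W_t>u_n\}$ is bounded by $\alpha(h-b+1)$. Their average therefore has variance at most $Cb/N\to0$. This average is at least $\hat p$ when $W>u_n$, and at most $\hat p$ when $W\le u_n$.
\end{proof}

The two subsampling tests and $\pi$ are invariant under rescaling of the data. From here to the end of the proof of Theorem \ref{t1}(a), we therefore assume $\|V\|_F=1$. Then
\[
\tr V=\sqrt r,\qquad v(u)\le|u|,\qquad H\preceq CV,\qquad K^{-1}\le\|H\|_F\le C .
\]
Put $Z(\nu)=|G+\nu|^2-\tr H$. It has mean $|\nu|^2$ and variance $2\|H\|_F^2+4\nu^\top H\nu$.

Let $k=k_n\to\infty$. Call a sequence of functions $W$ of $(y_1,\dots,y_k)$ \emph{regular at length $k$} if the following hold for every sequence $\psi=\psi_n$, where $\nu=\sqrt k\,\psi$.
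\begin{enumerate}
\item[(R1)] If $|\nu|$ is bounded, then $\E f(W)-\E f(Z(\nu))\to0$ for every bounded $f$ with three bounded continuous derivatives.
\item[(R2)] $W=(1+o(1))|\nu|^2+O_p(1+|\nu|)$.
\end{enumerate}

\begin{lem}\label{crit}
In Lemma \ref{sub}, suppose that $b\to\infty$, that $W_1$ is regular at length $b$, and that $W$ is regular at length $n$. Then the test that rejects when $\hat p<\varphi$ has the oracle property.
\end{lem}

\begin{proof}
It suffices to show that $\PP_\psi(\hat p<\varphi)-\pi(\psi)\to0$ for an arbitrary sequence $\psi$. Passing to subsequences, we may assume that $n|\psi|^2$ either diverges or is bounded.

Suppose that it diverges, and take $u_n=n|\psi|^2/2$. By (R2) and $b/n\to0$, we have $\PP(W_1>u_n)\to0$ and $\PP(W>u_n)\to1$. Lemma \ref{sub}(a) gives $\PP_\psi(\hat p<\varphi)\to1$. Chebyshev's inequality gives $c_\varphi-\tr H=O(1)$ and then $\pi(\psi)\to1$.

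Suppose now that $n|\psi|^2$ is bounded. Along a further subsequence, $Z(0)$ and $Z(\sqrt n\psi)$ converge in law, with limiting distribution functions $F_0$ and $F_1$. \citet{cw01} proved that $\PP(|Q|\le\epsilon\|Q\|_2)\le C\sqrt\epsilon$ for every nonzero polynomial $Q$ of degree at most two in a standard Gaussian vector, with $C$ absolute. Since $\Var Z(\nu)\ge2K^{-2}$, both $F_0$ and $F_1$ are continuous.

The set $\{(w,s):|H^{1/2}w|^2-\tr H\le s\}$ is convex, and marginals of log-concave functions are log-concave \citep{p73}. So the distribution function of $Z(0)$ is log-concave, and so is its limit $F_0$. A log-concave distribution function is strictly increasing wherever its value lies in $(0,1)$. Hence $F_0(c)=1-\varphi$ has a unique solution $c$. It follows that $c_\varphi-\tr H\to c$ and $\pi(\psi)\to1-F_1(c)$.

Since $\sqrt b|\psi|\to0$, (R1) shows that $W_1$ has the limit law $F_0$. It also shows that $W$ has the limit law $F_1$. By Lemma \ref{sub} with $u_n=c\pm\epsilon$, every limit point of $\PP_\psi(\hat p<\varphi)$ lies between $1-F_1(c+\epsilon)$ and $1-F_1(c-\epsilon)$. Let $\epsilon\downarrow0$.
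\end{proof}

\begin{lem}\label{ga}
Under Assumption \ref{as}, if $r\varrho^m\to0$ and $m/k\to0$, then $U_{k,1}$ is regular at length $k$.
\end{lem}

\begin{proof}
Note that $m\to\infty$, since $r\ge1$. Expanding $y_t=\psi+x_t$ gives
\begin{equation}\label{exp}
U_{k,1}=\frac{(k-m)(k-m-1)}{k^2}|\nu|^2+\frac2{\sqrt k}\sum_{t=1}^kw_t\ip\nu{x_t}+\frac1k\sum_{|s-t|>m}\ip{x_s}{x_t},
\end{equation}
where $1-(2m+1)/k\le w_t\le1$. By Lemma \ref{mom}(b) and (c), the last two terms have $L^2$ norms $O(|\nu|)$ and $O(1)$. This proves (R2).

For (R1), fix an integer $J\ge2$. Constants may now depend on $f$ and $\sup_n|\nu|$, but not on $J$. The $o(1)$ terms refer to $n\to\infty$ with $J$ fixed. Put $g=\lceil\sqrt{mk}\rceil$, so that $m=o(g)$ and $g=o(k)$. Let $L=\lfloor k/J\rfloor-g$, and define, for $j=1,\dots,J$,
\[
I_j=(j-1)(L+g)+\{1,\dots,L\},\qquad Y_j=k^{-1/2}\sum_{t\in I_j}x_t .
\]
Let $G_1,\dots,G_J$ be independent $N(0,H/J)$ vectors that are independent of the data, and set
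\[
F(u_1,\dots,u_J)=|\nu|^2+2\sum_j\ip\nu{u_j}+\sum_{i\ne j}\ip{u_i}{u_j}.
\]

\emph{Step 1: reduction to blocks.} We compare \eqref{exp} with $F(Y_1,\dots,Y_J)$. The constant terms differ by $o(1)$. The blocks cover all but $o(k)$ time points, so the linear terms differ by $o(1)$ in $L^2$, by Lemma \ref{mom}(b). Points in distinct blocks are more than $m$ apart. The quadratic terms therefore differ by $Q_{\mathcal A}/k$, where $\mathcal A$ consists of the pairs with $|s-t|>m$ that do not lie in two distinct blocks. Since $|\mathcal A|\le k^2/J+o(k^2)$, Lemma \ref{mom}(c) gives
\begin{equation}\label{s1}
\|U_{k,1}-F(Y_1,\dots,Y_J)\|_2\le CJ^{-1/2}+o(1).
\end{equation}
On the Gaussian side, take $G=\sum_jG_j$. Then $Z(\nu)-F(G_1,\dots,G_J)=\sum_j|G_j|^2-\tr H$, so
\begin{equation}\label{s2}
\|Z(\nu)-F(G_1,\dots,G_J)\|_2^2=2\|H\|_F^2/J\le C/J.
\end{equation}

\emph{Step 2: moments for one replacement.} Fix $j$ and write
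\[
F(Y_1,\dots,Y_{j-1},u,G_{j+1},\dots,G_J)=A+\ip Bu,
\]
where $B=2(\nu+S)$ and $S=\sum_{i<j}Y_i+\sum_{i>j}G_i$. Lemma \ref{mom}(b) and $H\preceq CV$ give
\[
\|\ip uS\|_4\le Cv(u),\qquad\|\ip u{Y_j}\|_4+\|\ip u{G_j}\|_4\le CJ^{-1/2}v(u).
\]
If $(\lambda_l,u_l)$ are the eigenvalues and orthonormal eigenvectors of $V$, then
\[
\|v(S)\|_4^2\le\sum_l\lambda_l\|\ip{u_l}S\|_4^2\le C\sum_l\lambda_l^2=C .
\]
Hence $\|v(B)\|_4\le C$. Write $Y=Y_j$, and let $Y^*$ be a copy of $Y$ that is independent of everything else. Conditioning on $B$, we obtain
\begin{equation}\label{four}
\E\ip B{Y^*}^4+\E\ip B{G_j}^4\le CJ^{-2}.
\end{equation}

\emph{Step 3: decoupling.} Let $M=\rho^{-g/16}$, and put $\hat u=u\,\I\{|u|\le M\}$ for a vector $u$. We have $\E|B|^2+\E|Y|^2\le C\sqrt r$ and $\log r=O(m)=o(g)$. Thus
\begin{equation}\label{trunc}
\PP(\hat B\ne B)+\PP(\hat Y\ne Y)\le C\sqrt r\rho^{g/8}\to0 .
\end{equation}
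The mixing coefficient between $(A,B)$ and $Y$ is at most $\alpha(g)$, as one sees by conditioning on the $G_i$. Let $\omega$ be a fixed bounded measurable function and $l\in\{1,2,4\}$. Applying \eqref{dp} to the tensors $\omega(A)\hat B^{\otimes l}$ and $\hat Y^{\otimes l}$ gives
\[
\big|\E\,\omega(A)\ip{\hat B}{\hat Y}^l-\E\,\omega(A)\ip{\hat B}{\hat Y^*}^l\big|\le C\|\omega\|_\infty\rho^gM^8\to0 .
\]
The variable $\ip{\hat B}{\hat Y^*}$ equals $\ip B{Y^*}$ times the indicator of an event whose probability tends to one. By \eqref{four} and H\"older's inequality, we conclude that $\E\ip{\hat B}{\hat Y}^4\le CJ^{-2}+o(1)$ and
\begin{align*}
\E f'(A)\ip{\hat B}{\hat Y}&=\E f'(A)\ip B{Y^*}+o(1)=o(1),\\
\E f''(A)\ip{\hat B}{\hat Y}^2&=\E f''(A)B^\top\Cov(Y)B+o(1)=J^{-1}\E f''(A)B^\top HB+o(1).
\end{align*}
The last equality uses the third bound in Lemma \ref{mom}(b), together with $L/k\to1/J$ and $\E v(B)^2\le C$.

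\emph{Step 4: replacement.} By \eqref{trunc}, $\E f(A+\ip BY)=\E f(A+\ip{\hat B}{\hat Y})+o(1)$. Expand the right side to second order around $A$. The remainder is at most $C\E|\ip{\hat B}{\hat Y}|^3\le CJ^{-3/2}+o(1)$. Therefore
\[
\Big|\E f(A+\ip BY)-\E f(A)-\frac1{2J}\E f''(A)B^\top HB\Big|\le CJ^{-3/2}+o(1).
\]
By independence and \eqref{four}, the same bound holds with $G_j$ in place of $Y$. Subtract the two expansions, sum over $j$, and use \eqref{s1} and \eqref{s2}. This gives
\[
\limsup_{n\to\infty}|\E f(U_{k,1})-\E f(Z(\nu))|\le CJ^{-1/2}.
\]
Since $J$ is arbitrary, (R1) follows.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

(a) Let $k\in\{b,n\}$ and $S_k=k^{-1}|\sum_{t=1}^ky_t|^2$. Take $m=\lfloor\sqrt k\rfloor$. Since $r=o(k)$, Lemma \ref{ga} shows that $U_{k,1}$ is regular. Let $\mathcal A=\{(s,t):|s-t|\le m\}$. By Lemma \ref{mom}(b),
\[
\|S_k-U_{k,1}-Q_{\mathcal A}/k\|_2\le C(m/k)(|\nu|^2+|\nu|).
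\]
Lemma \ref{mom}(a) gives
\[
\E Q_{\mathcal A}/k=\sum_{|h|\le m}(1-|h|/k)\tr\Gamma(h)=\tr H+O\big(\sqrt r(\varrho^m+k^{-1})\big)=\tr H+o(1).
\]
Lemma \ref{mom}(c) with $\ell=0$ gives $\Var(Q_{\mathcal A}/k)\le C(m+r)/k\to0$. In the expansion of $S_k-U_{k,1}-Q_{\mathcal A}/k$, the term of order $(m/k)|\nu|^2$ is deterministic. Hence $S_k-\tr H$ is regular at length $k$.

Now $T_n=S_n$, and
\[
T_{n,b,1}-\tr H=\frac{S_b-\tr H}{1-b/n}+\frac{b\tr H}{n-b}.
\]
The last term is $O(\sqrt r\,b/n)=o(1)$. So Lemma \ref{crit} applies with $W=T_n-\tr H$ and $W_t=T_{n,b,t}-\tr H$, for which $\hat p=p_n$.

(b) Sufficiency follows from (a), because $r\le d$. If the condition on $d$ fails, then one of the following cases holds along a subsequence. In both cases $d\to\infty$. Let $w_t$ be independent $N(0,I_d)$ vectors. The processes below satisfy Assumption \ref{as} with $V=H=I_d$, because a standard normal variable has squared $L^q$ norm at most $q$.

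\emph{Case 1: $db^2/n^2\to\beta\in(0,\infty]$.} Take $x_t=w_t$. Then $T_n$ and $S_b$ are $\chi_d^2$ variables, and $T_{n,b,1}\ge S_b+(b/n)S_b$. Moreover $(b/n)S_b/\sqrt{2d}\to\sqrt{\beta/2}$ in probability. Fix $0<\epsilon<\sqrt{\beta/2}$ and put $u_n=d+\sqrt{2d}(z_\varphi+\epsilon)$. Then $\liminf\PP_0(T_{n,b,1}>u_n)>\varphi$, and Lemma \ref{sub}(b) gives
\[
\limsup\PP_0(p_n<\varphi)\le1-\Phi(z_\varphi+\epsilon)<\varphi .
\]

\emph{Case 2: $db^2/n^2\to0$ and $d/b\to\beta\in(0,\infty]$.} Take $x_t=\sigma_tw_t$, where the $\sigma_t$ are independent, uniform on $\{0,\sqrt2\}$, and independent of $\{w_t\}$. Then $S_k$ is distributed as the product of $k^{-1}\sum_{t=1}^k\sigma_t^2$ and an independent $\chi_d^2$ variable. With $s_k^2=2d+d^2/k$, it follows that $(S_k-d)/s_k$ converges in law to $N(0,1)$ for $k\in\{b,n\}$. The same holds for $(T_{n,b,1}-d)/s_b$, because $db/n=o(\sqrt d)$. Also,
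\[
\frac{s_b^2}{s_n^2}=\frac{2+d/b}{2+d/n}\to1+\frac\beta2\in(1,\infty].
\]
Fix $\gamma>1$ with $\gamma^2<1+\beta/2$, and put $u_n=d+\gamma z_\varphi s_n$. Since $z_\varphi>0$, we have $\liminf\PP_0(T_{n,b,1}>u_n)>\varphi$. Lemma \ref{sub}(b) gives $\limsup\PP_0(p_n<\varphi)\le1-\Phi(\gamma z_\varphi)<\varphi$.\qed

\subsection{Proof of Theorem \ref{t2}}

Apply Lemma \ref{ga} with $k=b$ and $k=n$, and then Lemma \ref{crit}. Under \eqref{tune}, the ratios $m/\log(2d)$, $b/m$ and $n/b$ are all asymptotic to $\{n/\log(2d)\}^{1/3}$, which diverges. In particular, $r\varrho^m\le d\varrho^m\to0$.\qed

\subsection{A mixing process that imitates a regional effect}

Let $D_m$ be the $n\times n$ matrix with entries $\I\{|s-t|\le m\}$. Let $\mathcal M_{m,\theta}$ be the law of a $d\times n$ matrix with independent $N(0,I_n+\theta D_m)$ rows. If $\psi\sim N(0,\theta I_d)$ and the data are then drawn from $\PP_\psi^W$, the matrix $(y_1,\dots,y_n)$ has the law $\mathcal M_{n-1,\theta}$.

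A Gaussian process with correlation $\theta$ at lag $h$ has $\alpha(h)$ of order at least $\theta$. We reduce this to $\theta^2$ by making the covariance of each pair of times random with mean zero, yet equal to $\theta$ with high probability.

\begin{lem}\label{hide}
There are $c_0,C>0$, depending only on $\rho$, with the following property. Let $0\le m\le n-1$ be an integer and $0<\theta\le c_0\rho^{m/2}$. Then $I_n+\theta D_m\succeq I_n/2$, and there is a law in $\mathcal P_d^I$ under which the distribution of $(x_1,\dots,x_n)$ is within total variation distance $C(n-m)\theta^2\rho^{-m}$ of $\mathcal M_{m,\theta}$.
\end{lem}

\begin{proof}
Choose $c_0$ so that $(2j+1)c_0\rho^{j/2}\le1/4$ for all $j\ge0$, and put $c=(1-\rho)/8$.

\emph{Construction.} Define a random symmetric array $\Theta=(\Theta_{st})_{s,t\in\mathbb Z}$ whose entries above the diagonal are independent. Set $\Theta_{tt}=\theta$, and set $\Theta_{st}=0$ if $|s-t|>m$. Let $1\le h=t-s\le m$. If $\theta\le c\rho^h$, set $\Theta_{st}=\theta$. Otherwise put $\beta_h=c^2\rho^h/\theta<c$ and let
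\[
\Theta_{st}=\begin{cases}\theta&\text{with probability }\beta_h/(\theta+\beta_h),\\-\beta_h&\text{with probability }\theta/(\theta+\beta_h).\end{cases}
\]
This variable has mean zero and second moment $\theta\beta_h=c^2\rho^h$. Thus, at every lag $h=t-s\ge1$,
\begin{equation}\label{th}
|\E\Theta_{st}|\le c\rho^h,\qquad\E\Theta_{st}^2\le c^2\rho^h .
\end{equation}
The $\beta_h$ that occur form a geometric sequence with ratio $\rho$ and terms below $c$. Hence
\[
\sum_t|\Theta_{st}|\le(2m+1)\theta+\frac{2c}{1-\rho}\le\frac12 .
\]
So every finite principal submatrix of $I+\Theta$ has its eigenvalues in $[1/2,3/2]$. The same row-sum bound applies to $\theta D_m$.

Given $\Theta$, let the $d$ coordinates of $\{x_t\}$ be independent centered Gaussian sequences with covariance $I+\Theta$. The law of $\Theta$ is shift invariant, so $\{x_t\}$ is strictly stationary. We have $x_0\sim N(0,(1+\theta)I_d)$ and $H=(1+\sum_t\E\Theta_{0t})I_d\succeq I_d/2$. Conditions (ii) and (iii) therefore hold with $V=I_d$.

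\emph{Total variation.} On the event that $\Theta$ agrees with $\theta D_m$ on $\{1,\dots,n\}^2$, the sample has the conditional law $\mathcal M_{m,\theta}$. This event fails with probability at most
\[
\sum_{h=1}^m(n-h)\frac{\theta^2}{c^2\rho^h}\le\frac{\theta^2\rho^{-m}}{c^2}\sum_{j\ge0}(n-m+j)\rho^j\le\frac{(n-m)\theta^2\rho^{-m}}{c^2(1-\rho)^2}.
\]

\emph{Mixing.} Let $h\ge1$, and let $S\subset(-\infty,0]$ and $T\subset[h,\infty)$ be finite sets of integers. By approximation, it suffices to consider events $A\in\sigma(x_S)$ and $B\in\sigma(x_T)$. The submatrices $\Theta_{SS}$, $\Theta_{TT}$ and $\Theta_{ST}$ are independent. Given $\Theta$, the vectors
\[
\xi=\{(I+\Theta_{SS})^{-1/2}\otimes I_d\}x_S,\qquad\xi'=\{(I+\Theta_{TT})^{-1/2}\otimes I_d\}x_T
\]
are jointly Gaussian and each is standard. Their cross-covariance is $R\otimes I_d$, where
\[
R=(I+\Theta_{SS})^{-1/2}\Theta_{ST}(I+\Theta_{TT})^{-1/2},\qquad\|R\|_{\rm op}\le\min\{1,2\|\Theta_{ST}\|_F\}.
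\]
Expand $\I_A$ in Hermite polynomials of $\xi$, and $\I_B$ in Hermite polynomials of $\xi'$. Let $f_j$ and $g_j$ be the symmetric coefficient tensors of order $j$, normalized so that $\sum_j|f_j|^2=\PP(A\mid\Theta)\le1$ and $\sum_j|g_j|^2=\PP(B\mid\Theta)\le1$. The $f_j$ depend only on $\Theta_{SS}$, and the $g_j$ only on $\Theta_{TT}$. The covariance formula for Wiener chaos \citep[Chapters 3 and 4]{j97} reads
\[
\PP(A\cap B\mid\Theta)=f_0g_0+\sum_{j\ge1}\ip{f_j}{(R\otimes I_d)^{\otimes j}g_j}.
\]
By independence, $\E f_0g_0=\PP(A)\PP(B)$. Average the other terms over $\Theta_{ST}$ first. The term $j=1$ is linear in $\Theta_{ST}$, so its average is bounded by $2\|\E\Theta_{ST}\|_F|f_1||g_1|$. For $j\ge2$ we use $\|R\|_{\rm op}^j\le4\|\Theta_{ST}\|_F^2$. Since $\sum_j|f_j||g_j|\le1$,
\[
|\PP(A\cap B)-\PP(A)\PP(B)|\le2\|\E\Theta_{ST}\|_F+4\E\|\Theta_{ST}\|_F^2 .
\]
At most $i+1$ pairs in $S\times T$ have lag $h+i$. By \eqref{th}, the right side is at most
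\[
\frac{2c\rho^h}{1-\rho^2}+\frac{4c^2\rho^h}{(1-\rho)^2}\le\rho^h,
\]
which proves condition (i).
\end{proof}

In the null model of Lemma \ref{hide}, we take $\bm\mu=\bm0$ and let $(I-\Pi)\bm e_t$ be Gaussian white noise with covariance $I-\Pi$, independent of $\{x_t\}$. The component $(I-\Pi)\bm z_t$ is then independent of $\{y_t\}$ and has the same law as under every $\PP_\psi^W$. In comparing these models, every test is thus a randomized test based on $(y_1,\dots,y_n)$.

In the remaining proofs we take
\begin{equation}\label{m}
m=\min\{\lfloor\tau_d\rfloor,n-1\},\qquad\text{so that}\quad d\rho^m\ge1 .
\end{equation}
We also write $\Sigma_0=I_n+\theta D_m$ and $\Sigma_1=I_n+\theta D_{n-1}$. Then
\begin{equation}\label{fro}
\|\Sigma_1-\Sigma_0\|_F^2=\theta^2(n-m)(n-m-1).
\end{equation}

\subsection{Proofs of Theorem \ref{t3} and Corollary \ref{cor}}

Fix $\delta'>\delta$ and put $\theta=\delta'n^{-1}\sqrt{2/d}$. By \eqref{m}, $\theta^2\rho^{-m}\le2\delta'^2/n^2$. So Lemma \ref{hide} applies for large $n$, and its total variation bound tends to zero. Hence the test has rejection probability at most $\varphi+o(1)$ under $\mathcal M_{m,\theta}$.

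Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. The operator norms of $\Sigma_0-I_n$ and $\Sigma_1-\Sigma_0$ are at most $n\theta\to0$. By \eqref{fro},
\[
\max_i|\lambda_i|\to0,\qquad\frac d2\sum_i\lambda_i^2\to s^2,\qquad s:=\delta'\max\{1-\kappa,0\}.
\]
Let $\Lambda$ be the likelihood ratio of $\mathcal M_{n-1,\theta}$ to $\mathcal M_{m,\theta}$. Under the latter law,
\[
\log\Lambda=\frac12\sum_{j=1}^d\sum_{i=1}^n\Big\{\frac{\lambda_i}{1+\lambda_i}w_{ij}^2-\log(1+\lambda_i)\Big\}
\]
with independent standard normal $w_{ij}$. The mean tends to $-s^2/2$, the variance tends to $s^2$, and the largest weight tends to zero. So $\log\Lambda$ converges in law to $N(-s^2/2,s^2)$.

For every $t>0$, the rejection probability under $\mathcal M_{n-1,\theta}$ is at most
\[
t\{\varphi+o(1)\}+\E(\Lambda-t)_+=t\varphi+1-\E\min\{\Lambda,t\}+o(1).
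\]
For $t=\exp(sz_\varphi-s^2/2)$, this tends to $\Phi(s-z_\varphi)$. Under the prior $\psi\sim N(0,\theta I_d)$, we have $n|\psi|^2/\sqrt{2d}\to\delta'>\delta$ in probability. The infimum in Theorem \ref{t3} is therefore at most $\Phi(s-z_\varphi)+o(1)$. Letting $\delta'\downarrow\delta$ proves the theorem.

The sufficiency in Corollary \ref{cor} is Theorem \ref{t2}. If $\log d\ne o(n)$, pass to a subsequence along which $\tau_d/n\to\kappa>0$. A test with the uniform oracle property satisfies the size condition of Theorem \ref{t3}. Under white noise, $\pi(\psi)$ is a noncentral $\chi_d^2$ tail probability that increases with $n|\psi|^2$. Its infimum over $n|\psi|^2\ge\delta\sqrt{2d}$ tends to $\Phi(\delta-z_\varphi)$. This contradicts Theorem \ref{t3}.\qed

\subsection{Proof of Theorem \ref{t4}}

Put $\Delta=d\rho^{m/2}/(n-m)$, with $m$ as in \eqref{m}. We first check that $\Delta\asymp\varepsilon_{n,d}^2$, with constants depending only on $\rho$. If $\tau_d\ge n-1$, then $\Delta=d\rho^{(n-1)/2}\ge\sqrt d$, so $\sqrt\rho\,\Delta\le\varepsilon_{n,d}^2\le2\Delta$. If $\tau_d<n-1$, the claim follows from
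\begin{gather*}
\sqrt d\le d\rho^{m/2}\le\sqrt{d/\rho},\qquad n-\tau_d\le n-m\le2(n-\tau_d),\\
d\rho^{n/2}=\sqrt d\,\rho^{(n-\tau_d)/2}\le C\sqrt d/(n-\tau_d).
\end{gather*}

(a) Let $\ell=\lceil(n-m)/2\rceil$. Let $\xi$ and $\xi'$ be the averages of $x_t$ over the first $\ell$ and the last $\ell$ time points. Since $n-2\ell+1\ge m$, their mixing coefficient is at most $C_\alpha\rho^m$; this is trivial when $m=0$. By Lemma \ref{mom}(b), their covariance matrices are at most $CI_d/\ell$.

Let $\hat\xi=\xi\,\I\{|\xi|^2\le Md/\ell\}$, and define $\hat\xi'$ likewise. By Markov's inequality, we can choose $M\ge1$, independent of $n$ and $d$, so that both vectors are unchanged with probability at least $1-\eta/4$. Applying \eqref{dp} to $\hat\xi\hat\xi^\top$ and $\hat\xi'\hat\xi'^\top$ gives
\[
\E\ip{\hat\xi}{\hat\xi'}^2\le\frac{Cd}{\ell^2}+C\rho^m\frac{M^2d^2}{\ell^2}\le CM^2\Delta^2,
\]
where we used $d\rho^m\ge1$. So there is $C_1$, depending only on $\eta$ and the constants of the class, such that $\PP(|\ip\xi{\xi'}|>C_1\Delta)\le\eta/2$.

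Reject $H_0$ when the inner product of the two corresponding averages of $y_t$ exceeds $C_1\Delta$. This inner product equals $|\psi|^2+\ip\psi{\xi+\xi'}+\ip\xi{\xi'}$, so the size is at most $\eta/2$. Now let $|\psi|^2\ge C_2\Delta$ with $C_2>4C_1$. Since $\ell\Delta\ge1/2$,
\[
\PP\big(|\ip\psi{\xi+\xi'}|>|\psi|^2/2\big)\le\frac C{\ell|\psi|^2}\le\frac{2C}{C_2}\le\frac\eta2
\]
for large $C_2$. The power is then at least $1-\eta$.

(b) Take $\theta=c_1\rho^{m/2}/(n-m)$ with $0<c_1\le c_0$, so that $d\theta=c_1\Delta$. Lemma \ref{hide} provides a null law within total variation distance $Cc_1^2$ of $\mathcal M_{m,\theta}$. Since $\Sigma_0\succeq I_n/2$ and $\Sigma_1\succeq I_n$, the symmetrized Kullback--Leibler divergence between $\mathcal M_{m,\theta}$ and $\mathcal M_{n-1,\theta}$ satisfies
\[
\frac d2\tr\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le d\theta^2(n-m)(n-m-1).
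\]
The right side vanishes if $m=n-1$. Otherwise $m=\lfloor\tau_d\rfloor$, and it is at most $c_1^2d\rho^m\le c_1^2/\rho$. By Pinsker's inequality, we can choose $c_1$, depending only on $\eta$ and $\rho$, so that the null law is within $\eta/2$ of $\mathcal M_{n-1,\theta}$. The power under $\PP_\psi^W$, averaged over $\psi\sim N(0,\theta I_d)$, is then at most $\varphi+\eta/2$.

Finally, Chernoff's bound gives $\PP(\chi_d^2<c_2d)\le(ec_2)^{d/2}\le\eta/2$ for $c_2=\eta^2/(4e)$ and all $d\ge1$. So $|\psi|^2\ge c_1c_2\Delta$ with prior probability at least $1-\eta/2$. The infimum of the power over this set is therefore at most $\varphi+\eta$.\qed

\end{document}
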